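\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\RL}{\mathsf{RL}(\one)}
\newcommand{\cmp}{\mathbin{;}}
\newcommand{\frag}{(\{\one,\cup,\cap\}\cmp\_)}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Til}{\mathrm{Til}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}

\title{The Greatest Decidable Extension by Invariant Connectives of a Relational Logic with the Universal Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cantone, Nicolosi Asmundo, and Or{\l}owska gave a dual tableau-based decision procedure for the fragment $\frag$ of the relational logic $\RL$. We determine which connectives can be added to this fragment without losing decidability. The candidates are all operations on binary relations that are invariant under strict surjective homomorphisms. They include every operation definable in $\RL$, or in first-order or infinitary logic without equality.

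There is a greatest decidable extension by such connectives. It is obtained by adding a single loop test, it has the finite model property, and it is \textsc{ExpTime}-complete. Every invariant connective that is not definable in this extension destroys both decidability and the finite model property, already for terms with one relational variable and two distinct, non-nested applications of the connective. Invariance cannot be weakened to invariance under isomorphisms: we give two connectives, definable with the identity relation, which preserve decidability separately but not together.
\end{abstract}

\section{Introduction}

The logic of binary relations $\RL$ provides a common language, and a common dual tableau calculus, for many non-classical logics \cite{OG11}. It is undecidable, and so decision procedures have been designed for fragments of it in which composition is restricted \cite{CNO11,GHM14}.

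Cantone, Nicolosi Asmundo, and Or{\l}owska \cite{CNO18} treat the fragment $\frag$. The left factor of a composition in this fragment is either the universal relation $\one$ or a term $B$ built from variables by union and intersection. The constant $\one$ is admitted in order to express relational entailment, which uses terms of the form $\one\cmp S\cmp\one$. However, its two sides are treated differently. The term $\one\cmp S$ is available for compositional $S$, whereas $S\cmp\one$ is available only when $S$ is a term $B$ as above. Converse is absent. One may ask whether this asymmetry is necessary, and more generally which further connectives the fragment can bear.

Two lines of earlier work are relevant. The first proves undecidability for particular sets of operations. The equational theory of the calculus of relations is undecidable \cite{TG87}, even with one relational variable \cite{Mad94}. Nakamura \cite{Nak19} showed that one variable, composition, union, and complement suffice, also over finite models. For two-variable logic, Gr\"adel, Otto, and Rosen \cite{GOR99} proved undecidability of several specific extensions.

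The second line consists of maximality theorems in the style of Lindstr\"om \cite{Lin69}, which deal with all extensions at once. The closest one is due to van Benthem, ten Cate, and V\"a\"an\"anen \cite[Theorem~2.8]{BCV09}. They extend Tarski's relation algebra by arbitrary isomorphism-invariant, domain-independent operations, and show that compactness together with the L\"owenheim--Skolem property forces these operations to be first-order definable. There are related characterizations of modal logic with the global modality \cite{OP08} and of first-order logic without identity \cite{BCN24}. These theorems assume model-theoretic properties such as compactness, and they do not separate decidable first-order connectives from undecidable ones.

In this paper we prove a maximality theorem whose hypothesis is decidability. We consider all operations on binary relations that are invariant under strict surjective homomorphisms, following Feferman \cite{Fef99}. They need not be definable or computable. Call an operation \emph{columnwise} if the predecessors of an element $b$ in its output depend only on the predecessors of $b$ in its inputs. For an invariant operation $f$, we show that the following are equivalent (Theorem~\ref{thm:main}):
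\begin{itemize}
\item the fragment extended by $f$ is decidable;
\item the fragment extended by $f$ has the finite model property;
\item $f$ is columnwise;
\item $f$ is definable from the Boolean operations, $X\mapsto\one\cmp X$, and the loop test $\delta X=\{(a,b):(b,b)\in X\}$.
\end{itemize}
The loop test is definable in $\RL$ but not in the fragment. So, as far as invariant connectives are concerned, the decidability theorem of \cite{CNO18} can be improved by $\delta$ and by nothing beyond it. Finite validity obeys a similar dichotomy (Theorem~\ref{thm:fin}). The lower bounds need only one relational variable, and their special case $f(X)=X\cmp\one$ already sharpens Nakamura's theorem (Corollary~\ref{cor:ex}).

A connective, in this paper, may be applied to compound terms. Constructors whose arguments must be variables or Boolean terms, such as $B\cmp\one$ itself, are outside the scope of the classification.

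The main difficulty is that we know almost nothing about $f$. It depends on some other column, but a model is free to make it ignore the columns in which we are interested. As in Lindstr\"om's argument, we describe two structures and state that $f$ tells them apart. We define them so that an element at which a tiling breaks down inherits a column of its predecessor. If the tiling breaks down in every connected component, then the two structures have a common strict homomorphic image, and no invariant operation can tell them apart.

Sect.~\ref{sec:logic} recalls the fragment and defines its extensions. Sect.~\ref{sec:tools} collects properties of invariant operations. Sect.~\ref{sec:main} proves the dichotomy and shows that it fails in the presence of identity. Sect.~\ref{sec:concl} lists some remaining questions.

\section{The Relational Logic $\RL$ and its Fragment $\frag$}\label{sec:logic}

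The terms of $\RL$ are built from relational variables $\rv{p},\rv{q},\rv{r},\dots$ and the constant $\one$ by complement $-$, union $\cup$, intersection $\cap$, composition $\cmp$, and converse ${}^{\smile}$. A \emph{model} $(U,m)$ consists of a nonempty set $U$ and an assignment $m$ of binary relations on $U$ to the variables. It extends to all terms in the usual way, with $m(\one)=U\times U$. When the model is fixed, we write $P$ for $m(P)$. We write $P\equiv Q$ if $P$ and $Q$ have the same value in every model.

A term $P$ is \emph{valid} if $P\equiv\one$, that is, if the formula $xPy$ with distinct $x,y$ is valid. It is \emph{satisfiable} if $m(P)\neq\emptyset$ in some model, that is, if $-P$ is not valid. \emph{Finite} validity and satisfiability refer to finite models. A class of terms is \emph{decidable} if its validity problem is. It has the \emph{finite model property} if each of its satisfiable terms is finitely satisfiable.

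The \emph{column} of a relation $X$ at $b$ is $X[b]=\{a:(a,b)\in X\}$. Thus
\begin{equation}\label{eq:col}
(R\cmp X)[b]=\bigcup_{c\in X[b]}R[c].
\end{equation}
We use the abbreviations
\[
S\to T:=-S\cup T,\qquad \exists S:=\one\cmp S,\qquad \forall S:=-(\one\cmp -S).
\]
Unary operators bind more tightly than binary ones, and $\to$ binds least tightly. An empty intersection is $\one$ and an empty union is $-\one$. A \emph{test} is a Boolean combination of terms $\exists S$. Each column of a test is empty or equal to $U$, and the test \emph{holds at} $b$ if its column at $b$ is $U$. So $\exists S$ holds at $b$ iff $S[b]\ne\emptyset$, and $\forall S$ holds at $b$ iff $S[b]=U$.

A $k$-ary \emph{operation} $f$ assigns to every nonempty set $U$ a map $f_U$ from $k$-tuples of binary relations on $U$ to binary relations on $U$. We often omit the subscript. Notation for relations is applied to tuples $\bar X=(X_1,\dots,X_k)$ coordinate by coordinate.

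\begin{definition}
For a set $F$ of operations, the terms of $\LL[F]$ are given by
\begin{align*}
B&::=\rv{r}\mid B\cup B\mid B\cap B,\\
P&::=\rv{r}\mid\one\mid -P\mid P\cup P\mid P\cap P\mid B\cmp P\mid\one\cmp P\mid f(P,\dots,P),
\end{align*}
where $\rv{r}$ is any variable, $f\in F$, and $m(f(\bar P))=f_U(m(\bar P))$. We write $\LL$ for $\LL[\emptyset]$ and $\LL[f]$ for $\LL[\{f\}]$. A term $f(\bar P)$ is called an \emph{$F$-term}.
\end{definition}

The syntax of \cite{CNO18} has one more side condition. An occurrence of $\one$ in a term $S$ is \emph{visible} in $S$ if it lies in no $F$-subterm of $S$. A term is \emph{strict} if, for each of its subterms $R\cmp S$, either $S=\one$ or every occurrence of $\one$ visible in $S$ is the right factor of a term $B\cmp\one$. The fragment $\frag$ consists of the strict terms of $\LL$. The side condition does not affect expressive power.

\begin{lemma}\label{lem:strict}
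Every term of $\LL[F]$ can be effectively transformed into an equivalent strict term. The transformation introduces no new variables, and increases neither the number of distinct $F$-subterms nor their nesting.
\end{lemma}
\begin{proof}
We rewrite from the inside out, treating equal subterms equally. The only case to consider is $R\cmp S$ with $S$ already strict. Then $S$ is a Boolean combination of the constant $\one$, of terms $\exists T_1,\dots,\exists T_n$, and of terms in which every visible $\one$ is the right factor of some $B\cmp\one$. For $I\subseteq\{1,\dots,n\}$, let $S_I$ result from this combination by replacing $\exists T_j$ with $\one$ if $j\in I$, and with $-\one$ otherwise. By~(\ref{eq:col}),
\[
R\cmp S\equiv\bigcup_I\Big((R\cmp S_I)\cap\bigcap_{j\in I}\exists T_j\cap\bigcap_{j\notin I}-\exists T_j\Big).
\]
The Boolean laws reduce each $S_I$ to an admissible right factor or to $-\one$. In the latter case we use $R\cmp-\one\equiv-\one$.\qed
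\end{proof}

\section{Auxiliary Notions and Properties}\label{sec:tools}

\subsubsection{Invariant operations.}
For a map $\pi:U\to V$ and a relation $X$ on $V$, put $\pi^{-1}X=\{(a,b):(\pi(a),\pi(b))\in X\}$.

\begin{definition}
An operation $f$ is \emph{invariant} if $f_U(\pi^{-1}\bar X)=\pi^{-1}f_V(\bar X)$ for every surjection $\pi:U\to V$ and every tuple $\bar X$ of relations on $V$.

It is \emph{columnwise on $U$} if $\bar X[b]=\bar Y[b]$ implies $f_U(\bar X)[b]=f_U(\bar Y)[b]$, for all $b\in U$ and all tuples $\bar X,\bar Y$ on $U$. It is \emph{columnwise} if this holds for every $U$.
\end{definition}

All operators of $\RL$ are invariant; for composition this uses the surjectivity of $\pi$. More generally, induction on formulae shows that every first-order or infinitary formula $\varphi(x,y)$ without equality defines an invariant operation (cf.~\cite{CDJ96,Fef99}). If $f$ is invariant, so is its complement $\bar X\mapsto-f(\bar X)$.

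We shall use invariance in the following form. Fix a partition of $U$, and let $\bar X$ be a tuple of relations all of whose columns are unions of blocks. The \emph{$\bar X$-profile} of $b\in U$ is the pair consisting of the block of $b$ and the tuple $\bar X[b]$.

\begin{lemma}\label{lem:profile}
Let $f$ be invariant, and let $\bar X,\bar Y$ be tuples on $U$ whose columns are unions of blocks. Suppose that the set of $\bar X$-profiles equals the set of $\bar Y$-profiles. If the $\bar X$-profiles of $a$ and $b$ are the $\bar Y$-profiles of $a'$ and $b'$, respectively, then $(a,b)\in f(\bar X)$ iff $(a',b')\in f(\bar Y)$.
\end{lemma}
\begin{proof}
Let $V$ be the common set of profiles, and let $\pi,\rho:U\to V$ send each element to its $\bar X$-profile and its $\bar Y$-profile, respectively. Both maps are onto. Let $Z_i$ relate the profile $(C,\bar A)$ to the profile $(C',\bar A')$ iff $C\subseteq A'_i$. Then $\bar X=\pi^{-1}\bar Z$ and $\bar Y=\rho^{-1}\bar Z$. By invariance, both statements say that the pair $(\pi(a),\pi(b))=(\rho(a'),\rho(b'))$ belongs to $f_V(\bar Z)$.\qed
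\end{proof}

\subsubsection{The loop test.}
Let $\delta X=\{(a,b):(b,b)\in X\}$. This operation is columnwise. It plays the part of the satisfaction operator of hybrid logic, with the right object variable as the only nominal.

\begin{lemma}\label{lem:delta}
The operation $\delta$ is definable in $\RL$, and hence invariant. No term of $\LL$ is equivalent to $\delta\rv{r}$.
\end{lemma}
\begin{proof}
The pair $(c,b)$ belongs to $-(X\cmp-(X^{\smile}))$ iff every $X$-successor of $c$ is an $X$-successor of $b$. If this holds and $(c,b)\in X$, then $(b,b)\in X$. Conversely, if $(b,b)\in X$, then both conditions hold for $c=b$. Therefore
\[
\delta X=\one\cmp\big(X\cap-(X\cmp-(X^{\smile}))\big).
\]

For the second claim, let $U=\{0,1,2\}$, $m(\rv{r})=(U\times\{0,1\})\cup\{(0,2)\}$, and $m'(\rv{r})=m(\rv{r})\cup\{(2,2)\}$. All other variables are empty. Let $\chi,\chi':U\to\{0,1\}$ fix $0$ and $1$, with $\chi(2)=1$ and $\chi'(2)=0$. For each $S\in\LL$ there is a set $K\subseteq\{0,1\}$ with $m(S)[2]=\chi^{-1}(K)$ and $m'(S)[2]=\chi'^{-1}(K)$. Indeed, $K=\{0\}$ works for $\rv{r}$, and the other atoms and the Boolean cases are clear. A left factor $B$ denotes $\rv{r}$ in both models or is empty in both. Finally, in both models the columns of $\rv{r}\cmp S$ and $\one\cmp S$ at $2$ are $U$ if $K\ne\emptyset$, and are empty otherwise. But $m(\delta\rv{r})[2]=\emptyset$ and $m'(\delta\rv{r})[2]=U$.\qed
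\end{proof}

The next lemma adapts Feferman's observation that invariant operations on sets are definable without equality \cite{Fef99}.

\begin{lemma}\label{lem:nf}
For every invariant operation $f$ there is a term $T_f(\bar X)$, built from $\bar X$ and $\one$ by the Boolean operators, $\exists$, and $\delta$, which defines $f_U$ on every set $U$ on which $f$ is columnwise.
\end{lemma}
\begin{proof}
Let $\alpha,\beta,\gamma$ range over the subsets of $\{1,\dots,k\}$, and let $A$ range over the nonempty families of such subsets. Put $C_\alpha=\bigcap_{i\in\alpha}X_i\cap\bigcap_{i\notin\alpha}-X_i$ and $Z^A_i=\{(\alpha,\beta)\in A\times A:i\in\alpha\}$. Define
\[
T_f(\bar X)=\bigcup_A\ \bigcup_{(\alpha,\beta)\in f_A(\bar Z^A)}\Big(C_\alpha\cap\delta C_\beta\cap\bigcap_{\gamma\in A}\exists C_\gamma\cap\bigcap_{\gamma\notin A}-\exists C_\gamma\Big).
\]
Fix $\bar X$ on $U$ and $b\in U$. Put $\chi(a)=\{i:a\in X_i[b]\}$ and $A=\chi(U)$. Then $(a,b)\in T_f(\bar X)$ iff $(\chi(a),\chi(b))\in f_A(\bar Z^A)$. By invariance, this holds iff $(a,b)\in f_U(\chi^{-1}\bar Z^A)$. Since $(\chi^{-1}\bar Z^A)[b]=\bar X[b]$ and $f$ is columnwise on $U$, the last statement is equivalent to $(a,b)\in f_U(\bar X)$.\qed
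\end{proof}

\subsubsection{Mixtures.}
The \emph{mixture} of two tuples $\bar X,\bar Y$ on $V$ is the tuple $\bar Z$ on $V\times\{0,1\}$ with
\[
Z_i[(b,0)]=X_i[b]\times\{0,1\},\qquad Z_i[(b,1)]=Y_i[b]\times\{0,1\}.
\]

\begin{lemma}\label{lem:mix}
Let $f$ be invariant and not columnwise on $V$. Possibly after replacing $f$ by its complement, there are tuples $\bar X,\bar Y$ on $V$ with mixture $\bar Z$, elements $a_0,b_0\in V$, and $j\in\{0,1\}$ such that
\begin{equation}\label{eq:mix}
(a_0,b_0)\notin f(\bar X)\qquad\text{and}\qquad((a_0,j),(b_0,0))\in f(\bar Z).
\end{equation}
\end{lemma}
\begin{proof}
Choose $\bar X,\bar Y,a_0,b_0$ such that $\bar X[b_0]=\bar Y[b_0]$ and $(a_0,b_0)$ belongs to exactly one of $f(\bar X)$ and $f(\bar Y)$. Partition $V\times\{0,1\}$ by the first coordinate. Then $(b_0,0)$ and $(b_0,1)$ have the same $\bar Z$-profile. By Lemma~\ref{lem:profile}, $f(\bar Z)$ contains both or neither of $((a_0,0),(b_0,0))$ and $((a_0,0),(b_0,1))$. Complementing $f$ if necessary, we may assume that it contains both.

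If $(a_0,b_0)\notin f(\bar X)$, take $j=0$. Otherwise $(a_0,b_0)\notin f(\bar Y)$, and we exchange $\bar X$ and $\bar Y$. The new mixture is the image of the old one under the bijection that exchanges the second coordinates $0$ and $1$. This bijection sends $((a_0,0),(b_0,1))$ to $((a_0,1),(b_0,0))$, so $j=1$ works.\qed
\end{proof}

\section{The Extensions of the Fragment and their Decision Problem}\label{sec:main}

\subsection{A Decision Procedure for the Loop Test}

The upper bound is a routine use of type elimination \cite{Pra79}; compare the bound for hybrid logic with the global modality \cite{ABM00}. Some care is needed because a variable can occur both as a left factor and as an atom.

\begin{lemma}\label{lem:upper}
The class $\LL[\delta]$ has the finite model property. Satisfiability of a term $P\in\LL[\delta]$, given by the list of its $n$ distinct subterms, is decidable in time $2^{O(n)}$.
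\end{lemma}
\begin{proof}
A \emph{type} is a set of subterms of $P$ that respects the truth tables of $\one$, $-$, $\cup$, and $\cap$. Let $\rho$ range over the sets of variables of $P$, and let $\mathrm{var}(t)$ be the set of variables that are members of the type $t$. Write $\rho\models B$ if $B$ is true when exactly the variables in $\rho$ are true. Note that $\emptyset\not\models B$. Write $t\Rightarrow_\rho t'$ if $t$ contains every subterm $B\cmp S$ of $P$ such that $\rho\models B$ and $S\in t'$.

We claim that $P$ is satisfiable iff there are a set $T$ of types, one of which contains $P$, and a type $t_0\in T$, such that the following hold for all $t\in T$ and all subterms $\delta S$, $\exists S$, $B\cmp S$ of $P$:
\begin{enumerate}
\item[(i)] $t\Rightarrow_{\mathrm{var}(t)}t_0$, and $\delta S\in t$ iff $S\in t_0$;
\item[(ii)] $\exists S\in t$ iff $\exists S\in t_0$, and $S\in t$ implies $\exists S\in t$;
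\item[(iii)] if $\exists S\in t$, then $S\in t'$ for some $t'\in T$;
\item[(iv)] if $(B\cmp S)\in t$, then $S\in t'$ and $t\Rightarrow_\rho t'$ for some $t'\in T$ and some $\rho\models B$.
\end{enumerate}
If $P[b]\neq\emptyset$ in a model, let $t(c)$ be the set of subterms $S$ with $c\in S[b]$, and take $T=\{t(c):c\in U\}$ and $t_0=t(b)$. The conditions hold, since $t(c)\Rightarrow_\rho t(c')$ whenever $\rho$ is the set of variables true of $(c,c')$.

Conversely, let $U$ consist of all pairs $(t,\rho)$ with $t\in T$, and of one further element $b$. Give $(t,\rho)$ the type $t$, and give $b$ the type $t_0$. Let $c$ have type $t$. The variables true of $(c,b)$ are those in $\mathrm{var}(t)$. The variables true of $(c,(t',\rho))$ are those in $\rho$ if $t\Rightarrow_\rho t'$, and none otherwise. We show by induction on $S$ that $c\in S[b]$ iff $S\in t$. Atoms and Boolean operators are immediate, $\delta$ uses (i), and $\exists$ uses (ii) and (iii). If $(B\cmp S)\in t$, then (iv) gives a witness $(t',\rho)$. If $(c,c')\in B$ and $c'\in S[b]$, let $t'$ be the type of $c'$ and let $\rho\neq\emptyset$ be the set of variables true of $(c,c')$. Then $t\Rightarrow_\rho t'$, by construction or by (i), and so $(B\cmp S)\in t$. This proves the claim, and the model is finite.

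To decide the condition, try each $t_0$. Start with all types that satisfy (i) and (ii), and repeatedly delete those that violate (iii) or (iv). Accept if $t_0$ and some type containing $P$ survive. There are at most $2^n$ types and at most $2^n$ sets $\rho$.\qed
\end{proof}

\subsection{The Reduction}\label{sec:red}

A \emph{domino system} $\DD=(D,\Hor,\Ver)$ consists of a finite nonempty set $D$ of tiles and two relations on $D$. Let $\Gamma$ be $\mathbb{N}^2$, $\mathbb{Z}^2$, or $(\mathbb{Z}/n\mathbb{Z})^2$ with $n\ge1$. A \emph{tiling} of $\Gamma$ is a map $\tau:\Gamma\to D$ such that $(\tau(\gamma),\tau(\gamma+(1,0)))\in\Hor$ and $(\tau(\gamma),\tau(\gamma+(0,1)))\in\Ver$ for all $\gamma$. The system is \emph{solvable} if it tiles $\mathbb{Z}^2$ or equivalently, by K\"onig's lemma, $\mathbb{N}^2$. It is \emph{periodically solvable} if it tiles some $(\mathbb{Z}/n\mathbb{Z})^2$. Solvability is undecidable, and some solvable systems are not periodically solvable \cite{Ber66}. Periodic solvability is undecidable as well \cite{GK72}.

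In this subsection and the next, $f$ is a $k$-ary invariant operation that is not columnwise on a set $V$. Since complement is part of the syntax, we may assume that (\ref{eq:mix}) holds for $f$ itself. Given $\DD$, we construct a term $\Theta_\DD\in\LL[f]$ in the variables
\[
\rv{h},\ \rv{v},\ \rv{u},\ \rv{e},\ \rv{s},\qquad \rv{t}_d\ \ (d\in D),\qquad \rv{p}_i,\ \rv{q}_i\ \ (1\le i\le k).
\]

\subsubsection{Components.}
Put $g=\rv{h}\cup\rv{v}\cup\rv{u}$. The \emph{components} of a model are the classes of the least equivalence relation containing $g$. For a term $S$, let
\[
\Cl(S)=\forall\big(S\to-(g\cmp-S)\big)\cap\forall\big((g\cmp S)\to S\big),\qquad S^\sharp=S\cap\Cl(S).
\]
The test $\Cl(S)$ holds at $b$ iff $S[b]$ is a union of components. Hence $S^\sharp[b]$ is always a union of components. Moreover, in a given model,
\begin{equation}\label{eq:sharp}
S[b]=T[c]\quad\text{implies}\quad S^\sharp[b]=T^\sharp[c].
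\end{equation}

\subsubsection{Tiles.}
Put $N=\bigcup_{d\in D}\rv{t}_d$. Let $\Til$ be the intersection of the tests $\forall S$, where $S$ ranges over the following terms:
\begin{description}
\item[(T1)] $-(\rv{t}_d\cap\rv{t}_{d'})$, for $d\neq d'$;
\item[(T2)] $-((\rv{h}\cup\rv{v})\cmp-N)$ and $-(\rv{u}\cmp N)$;
\item[(T3)] $N\to(\rv{h}\cmp\one)\cap(\rv{v}\cmp\one)\cap(\rv{u}\cmp\one)$;
\item[(T4)] $-(\rv{t}_d\cap(\rv{h}\cmp\rv{t}_{d'}))$ for $(d,d')\notin\Hor$, and $-(\rv{t}_d\cap(\rv{v}\cmp\rv{t}_{d'}))$ for $(d,d')\notin\Ver$.
\end{description}

\subsubsection{Good elements.}
Let $G$ be the intersection of the following tests:
\begin{description}
\item[(G1)] $\forall\big((\rv{h}\cmp\rv{v})\to-(\rv{v}\cmp-\rv{h})\big)$;
\item[(G2)] $\exists(\rv{h}\cap\rv{e})$ and $\Cl(\rv{e})$;
\item[(G3)] $\forall\big((\rv{p}_i\cmp\rv{e})\to\rv{p}_i\big)$ and $\forall\big((\rv{q}_i\cmp\rv{e})\to\rv{q}_i\big)$, for $1\le i\le k$.
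\end{description}
An element is \emph{good} if $G$ holds at it. Condition (G1) holds at $b$ iff squares close at $b$, in the sense that for all $a,a',c$,
\begin{equation}\label{eq:square}
(a,a')\in\rv{h},\ \ (a',b)\in\rv{v},\ \ (a,c)\in\rv{v}\quad\text{imply}\quad(c,b)\in\rv{h}.
\end{equation}
Conditions (G2) and (G3) will allow every successor of a good element $b$ to recover the columns $\rv{p}_i[b]$ and $\rv{q}_i[b]$, even if this successor is not good.

\subsubsection{The two arguments of $f$.}
For $1\le i\le k$, define the following terms of $\LL$:
\begin{align*}
J_i&=\big(\exists\rv{u}\cap(\rv{p}_i\cmp g)\big)\cup\big(-\exists\rv{u}\cap(\rv{q}_i\cmp g)\big),\\
P_i&=\big((G\cap\rv{p}_i)\cup(-G\cap J_i)\big)^\sharp,\\
Q_i&=\big((G\cap\rv{q}_i)\cup(-G\cap J_i)\big)^\sharp.
\end{align*}
The tuples $\bar P$ and $\bar Q$ can differ only in the columns at good elements. Finally, let $\Theta_\DD$ be the test
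\[
\Til\ \cap\ -G\ \cap\ \Cl(\rv{s})\ \cap\ \exists\big(\rv{s}\cap f(\bar Q)\big)\ \cap\ -\exists\big(\rv{s}\cap f(\bar P)\big).
\]
The map $\DD\mapsto\Theta_\DD$ is computable, whether or not $f$ is.

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:compl}
If $\DD$ is solvable, then $\Theta_\DD$ is satisfiable. If $\DD$ is periodically solvable and $V$ is finite, then $\Theta_\DD$ is finitely satisfiable.
\end{lemma}
\begin{proof}
Let $\tau$ be a tiling of $\Gamma$, where $\Gamma$ is $\mathbb{Z}^2$ or $(\mathbb{Z}/n\mathbb{Z})^2$. Let $\bar X,\bar Y,\bar Z,a_0,b_0,j$ be as in Lemma~\ref{lem:mix}. Put $U=V\times(\Gamma\cup\{*\})$, and let $\pi:U\to V$ be the projection. For $\gamma\in\Gamma$, the element $(c,\gamma)$ has the single $\rv{h}$-successor $(c,\gamma+(1,0))$, the single $\rv{v}$-successor $(c,\gamma+(0,1))$, and the single $\rv{u}$-successor $(c,*)$. The elements $(c,*)$ have no $g$-successors. So the components are the fibres of $\pi$. Let $\rv{e}$ be the relation of lying in the same fibre, and put
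\[
\rv{p}_i=\pi^{-1}X_i,\qquad\rv{q}_i=\pi^{-1}Y_i,\qquad
\rv{t}_d=(V\times\tau^{-1}(d))\times U,\qquad\rv{s}=\pi^{-1}(a_0)\times U.
\]

The tests $\Til$ and $\Cl(\rv{s})$ hold everywhere. Every element of $V\times\Gamma$ is good: (G1) and (G2) are clear, and (G3) holds because elements of one fibre have the same columns in $\rv{p}_i$ and in $\rv{q}_i$. An element $b=(c,*)$ has no $\rv{h}$-predecessor, so it is not good. It has a $\rv{u}$-predecessor, so $J_i[b]=(\rv{p}_i\cmp g)[b]=\rv{p}_i[b]$ by~(\ref{eq:col}). All columns of $\rv{p}_i$ and $\rv{q}_i$ are unions of components. Consequently
\[
\bar P=\pi^{-1}\bar X\qquad\text{and}\qquad\bar Q=\rho^{-1}\bar Z,
\]
where $\rho:U\to V\times\{0,1\}$ sends $(c,*)$ to $(c,0)$, and $(c,\gamma)$ to $(c,1)$ for $\gamma\in\Gamma$.

By invariance and~(\ref{eq:mix}), the column of $f(\bar P)$ at $(b_0,*)$ is disjoint from $\pi^{-1}(a_0)$. The column of $f(\bar Q)$ at $(b_0,*)$ contains the nonempty subset $\rho^{-1}(a_0,j)$ of $\pi^{-1}(a_0)$. So $\Theta_\DD$ holds at $(b_0,*)$. The model is finite if $V$ and $\Gamma$ are.\qed
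\end{proof}

The next lemma holds in every model. It is important that nothing is assumed about $c$ in part (ii).

\begin{lemma}\label{lem:inherit}
Let $b$ be good, and let $\rv{w}$ be one of the variables $\rv{p}_i,\rv{q}_i$.
\begin{enumerate}
\item[(i)] If $b'$ is good and lies in the component of $b$, then $\rv{w}[b']=\rv{w}[b]$.
\item[(ii)] If $c$ is a $g$-successor of $b$, then $(\rv{w}\cmp g)[c]=\rv{w}[b]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C$ be the component of $b$. By (G2), $\rv{e}[b]$ is a union of components and contains an $\rv{h}$-predecessor of $b$. Hence $C\subseteq\rv{e}[b]$. By~(\ref{eq:col}) and (G3),
\[
\rv{w}[a]\subseteq(\rv{w}\cmp\rv{e})[b]\subseteq\rv{w}[b]\qquad\text{for every }a\in C.
\]
Part (i) follows by symmetry. For (ii), we have $b\in g[c]\subseteq C$. So $(\rv{w}\cmp g)[c]$ is a union of subsets of $\rv{w}[b]$, one of which is $\rv{w}[b]$ itself.\qed
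\end{proof}

\begin{lemma}\label{lem:sound}
If $\Theta_\DD$ is satisfiable, then $\DD$ is solvable. If $\Theta_\DD$ is finitely satisfiable, then $\DD$ is periodically solvable.
\end{lemma}
\begin{proof}
Let $\Theta_\DD$ hold at an element $o$ of some model. Say that $c$ \emph{carries} the tile $d$ if $c\in\rv{t}_d[o]$. By (T1), an element carries at most one tile. By (T2), every element with an $\rv{h}$- or $\rv{v}$-predecessor carries a tile, and no element with a $\rv{u}$-predecessor does. Thus a good element carries a tile by (G2), and it has $\rv{h}$-, $\rv{v}$-, and $\rv{u}$-successors by (T3).

We claim that, in some component, the set of good elements is nonempty and closed under $\rv{h}$- and $\rv{v}$-successors. Suppose not. We compare the profiles of $\bar P$ and $\bar Q$ with respect to the partition into components. They are defined because $\sharp$ was applied to every $P_i$ and $Q_i$. An element that is not good has the same profile in both tuples, by~(\ref{eq:sharp}). Let $\Pi$ be the set of profiles of such elements.

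Let $b$ be good, and let $c$ be a $\rv{u}$-successor of $b$. Then $c$ carries no tile, so it is not good. Since $\exists\rv{u}$ holds at $c$, Lemma~\ref{lem:inherit} gives
\[
J_i[c]=(\rv{p}_i\cmp g)[c]=\rv{p}_i[b].
\]
Hence $\bar P[c]=\bar P[b]$ by~(\ref{eq:sharp}), and the $\bar P$-profile of $b$ belongs to $\Pi$.

By our supposition, the component of $b$ also contains a good element $b'$ with an $\rv{h}$- or $\rv{v}$-successor $c'$ that is not good. As $c'$ carries a tile, it has no $\rv{u}$-predecessor. Lemma~\ref{lem:inherit} now gives
\[
J_i[c']=(\rv{q}_i\cmp g)[c']=\rv{q}_i[b']=\rv{q}_i[b].
\]
Hence $\bar Q[c']=\bar Q[b]$, and the $\bar Q$-profile of $b$ belongs to $\Pi$ too. So the set of $\bar P$-profiles and the set of $\bar Q$-profiles are both equal to $\Pi$.

Since $\Theta_\DD$ holds at $o$, there is an $a'\in\rv{s}[o]$ with $(a',o)\in f(\bar Q)$. Choose an element $a$ whose $\bar P$-profile is the $\bar Q$-profile of $a'$. It lies in the component of $a'$, so $a\in\rv{s}[o]$ by $\Cl(\rv{s})$. The element $o$ is not good, so its two profiles coincide. By Lemma~\ref{lem:profile}, $(a,o)\in f(\bar P)$. This contradicts the last conjunct of $\Theta_\DD$, and proves the claim.

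The rest is Otto's argument for recognizing grids \cite{Ott01}. Let $W$ be the set of good elements given by the claim. Choose maps $\eta,\nu:W\to W$ with $(w,\eta(w))\in\rv{h}$ and $(w,\nu(w))\in\rv{v}$ for all $w\in W$. If $w,w'\in W$ and $(w,w')\in\rv{h}$, then $(\nu(w),\nu(w'))\in\rv{h}$, by~(\ref{eq:square}) at the good element $\nu(w')$. Fix $w\in W$, and put $w_{i,j}=\nu^j(\eta^i(w))$. Then $(w_{i,j},w_{i,j+1})\in\rv{v}$, and $(w_{i,j},w_{i+1,j})\in\rv{h}$ by induction on $j$. By (T4), the tiles carried by the $w_{i,j}$ form a tiling of $\mathbb{N}^2$.

If $W$ is finite, there is an $n\geq1$ with $\eta^{2n}=\eta^n$ and $\nu^{2n}=\nu^n$. Then $w_{i+n,j}=w_{i,j}=w_{i,j+n}$ for all $i,j\ge n$, which gives a tiling of $(\mathbb{Z}/n\mathbb{Z})^2$.\qed
\end{proof}

\subsection{Reduction to One Relational Variable}

Coding several relations by paths of a single relation is a familiar device; see \cite{Nak19}. Two more requirements arise here. The code must fit the restricted form of composition. Also, we cannot relativize an unknown operation to a part of the universe, so the auxiliary elements must behave as copies of original ones.

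\begin{lemma}\label{lem:onevar}
Let $F$ consist of invariant operations, and let $P\in\LL[F]$ be a term in which every left factor is a variable or $\one$. One can compute a term $P^\circ\in\LL[F]$ in a single variable that is (finitely) satisfiable iff $P$ is. Neither the number of distinct $F$-subterms nor their nesting increases.
\end{lemma}
\begin{proof}
Let $\rv{r}_1,\dots,\rv{r}_n$ be the variables of $P$, and let $\rv{r}$ be a new one. Define
\begin{gather*}
\Lambda_0=-(\rv{r}\cmp\one),\qquad\Lambda_{i+1}=(\rv{r}\cmp\one)\cap-(\rv{r}\cmp-\Lambda_i),\\
M_i=(\rv{r}\cmp\Lambda_i)\cap-\Lambda_{i+1}\cap-(\rv{r}\cmp\Lambda_0)\qquad(1\le i\le n+2).
\end{gather*}
These terms and their complements denote relations of the form $A\times U$, which we identify with the sets $A$. For $1\le i\le n$, put
\begin{align*}
\Psi_i(S)&=\rv{r}\cmp\big(M_i\cap(\rv{r}\cmp(-\Lambda_i\cap S))\big),\\
\Phi_i(S)&=\big(M_{n+1}\cap\Psi_i(S)\big)\cup\big(-M_{n+1}\cap\exists(M_{n+2}\cap\Psi_i(S))\big).
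\end{align*}
Composition is associative and distributes over union, and $(K\cap X)\cmp Y=K\cap(X\cmp Y)$ whenever $K=A\times U$. Therefore $\Phi_i(\rv{r})\cmp S\equiv\Phi_i(\rv{r}\cmp S)$.

Let $\rv{r}_i^\circ=\Phi_i(\rv{r})$, $(\rv{r}_i\cmp S)^\circ=\Phi_i(\rv{r}\cmp S^\circ)$, and $\one^\circ=\one$, and let ${}^\circ$ commute with all other constructors. Then $P^\circ\in\LL[F]$, and its value in any model is the value of $P$ when each $\rv{r}_i$ is interpreted as $\Phi_i(\rv{r})$. So a model satisfying $P^\circ$ yields one satisfying $P$ on the same universe.

Conversely, let $m(P)\neq\emptyset$ in $(V,m)$, and fix $o\in V$. Let $U$ be the disjoint union of $V$, $V\times\{0,\dots,n\}$, and $\{c_0,\dots,c_{n+2}\}$. Let $\pi:U\to V$ be the identity on $V$ and send all other elements to $o$. Interpret $\rv{r}$ as follows.
\[
\begin{array}{l|l}
\text{element}&\ \rv{r}\text{-successors}\\\hline
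c_0&\ \text{none}\\
c_{i+1}&\ c_i\\
a\in V&\ a,\ \ c_{n+1},\ \text{ all $(b,i)$ with $(a,b)\in m(\rv{r}_i)$, and $c_{n+2}$ if $a=o$}\\
(b,i),\ i\geq1\ &\ c_i\text{ and }(b,0)\\
(b,0)&\ \text{all elements of }\pi^{-1}(b)
\end{array}
\]
Every element outside the chain $c_0,\dots,c_{n+2}$ has a successor outside the chain. By induction, $\Lambda_i=\{c_i\}$ for $i\le n+2$, and $\Lambda_{n+3}=\emptyset$. The only elements with successor $c_0$ are $c_1$ and $(o,0)$. It follows that $M_i=V\times\{i\}$ for $1\le i\le n$, that $M_{n+1}=V$, and that $M_{n+2}=\{o\}$.

For $a\in V$, the paths that witness $(a,w)\in\Psi_i(\rv{r})$ are exactly the paths $a,(b,i),(b,0),w$ with $(a,b)\in m(\rv{r}_i)$ and $\pi(w)=b$. In $\Phi_i(\rv{r})$, each element outside $V$ has the same successors as $o$. Thus $\Phi_i(\rv{r})$ denotes $\pi^{-1}m(\rv{r}_i)$. All operators in $P$ are invariant, so $P^\circ$ denotes $\pi^{-1}m(P)\ne\emptyset$. If $V$ is finite, so is $U$.\qed
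\end{proof}

\subsection{The Dichotomy}

Call a term of $\LL[F]$ \emph{simple} if it is strict, contains only one relational variable, and has at most two distinct $F$-subterms, whose arguments belong to the fragment $\frag$.

\begin{theorem}[Dichotomy]\label{thm:main}
For a finite set $F$ of invariant operations, the following are equivalent:
\begin{enumerate}
\item[(a)] $\LL[F]$ is decidable;
\item[(b)] $\LL[F]$ has the finite model property;
\item[(c)] every operation in $F$ is columnwise;
\item[(d)] every operation in $F$ is definable from $\one$, the Boolean operations, $X\mapsto\one\cmp X$, and $\delta$.
\end{enumerate}
If these conditions hold, validity in $\LL[F]$ is \textsc{ExpTime}-complete. If they fail, then (a) and (b) fail already for simple terms.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:nf} shows that (c) implies (d). Assume (d). Replacing the operations of $F$ by their definitions translates $\LL[F]$ into $\LL[\delta]$, and multiplies the number of distinct subterms by at most a constant. Lemma~\ref{lem:upper} then gives (a), (b), and membership in \textsc{ExpTime}. For hardness, recall that it is \textsc{ExpTime}-hard to decide whether a formula $\varphi$ of the basic modal logic holds at some world of a Kripke model in which a formula $\psi$ holds everywhere \cite{FL79,Spa93}. Read the proposition letters as relational variables other than $\rv{r}$, and the diamond as $S\mapsto\rv{r}\cmp S$. By~(\ref{eq:col}), the problem becomes satisfiability of the term $\varphi\cap\forall\psi$ of $\LL$.

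Now suppose that some $f\in F$ is not columnwise. By Lemmas~\ref{lem:compl} and~\ref{lem:sound}, $\Theta_\DD$ is satisfiable iff $\DD$ is solvable. If $\DD$ is solvable but not periodically solvable, then $\Theta_\DD$ is satisfiable but not finitely satisfiable. The left factors in $\Theta_\DD$ are $\one$ and unions of variables. We distribute composition over these unions, and apply Lemma~\ref{lem:onevar} and then Lemma~\ref{lem:strict}. This turns $\Theta_\DD$ effectively into a simple term, and changes neither satisfiability nor finite satisfiability. Simple terms are closed under complement, so (a) and (b) fail for them.\qed
\end{proof}

Together with Lemma~\ref{lem:delta}, the theorem shows that $\LL[\delta]$ is a proper decidable extension of the fragment, and that it contains, up to equivalence of terms, every decidable extension by invariant operations.

\begin{theorem}\label{thm:fin}
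For a finite set $F$ of invariant operations, finite validity in $\LL[F]$ is decidable iff every operation in $F$ is columnwise on every finite set. Otherwise it is undecidable already for simple terms.
\end{theorem}
\begin{proof}
If the condition holds, then Lemma~\ref{lem:nf} translates $\LL[F]$ into $\LL[\delta]$ over finite models, and Lemma~\ref{lem:upper} applies. Otherwise the set $V$ of Sect.~\ref{sec:red} can be chosen finite. By Lemmas~\ref{lem:compl} and~\ref{lem:sound}, $\Theta_\DD$ is then finitely satisfiable iff $\DD$ is periodically solvable. We pass to simple terms as before.\qed
\end{proof}

\begin{corollary}\label{cor:ex}
Validity and finite validity are undecidable for the simple terms of $\LL[f]$ when $f(X)$ is any one of $X\cmp\one$, $\one\cmp X\cmp\one$, $X^{\smile}$, $X\cmp X$, and the transitive closure of $X$.
\end{corollary}
\begin{proof}
Each of these operations is invariant, and none is columnwise on a three-element set.\qed
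\end{proof}

The first two cases show that the restriction on $S\cmp\one$ in \cite{CNO18} cannot be dropped, even if such terms are used only in the form $\one\cmp S\cmp\one$ that arises from entailment. Since $\one$ and $\cap$ are definable from union and complement, the first case also yields Nakamura's theorem \cite[Theorem~17]{Nak19} for a narrower class of terms: apart from two distinct subterms $S\cmp\one$, every composition has the left factor $\rv{r}$ or $\one$.

\begin{remark}\label{rem:fo2}
The equivalence of (a)--(d) remains true if $B$ may be any Boolean combination of variables and their converses. The lower bounds are inherited. For the upper bounds, let $S$ be a term of the enlarged $\LL[\delta]$ and let $c$ be an individual constant. The standard translation expresses $z\in S[c]$ by a first-order formula with two variables, and $c$ can be simulated by a unary predicate true of exactly one element. Two-variable logic with equality is decidable and has the finite model property \cite{Mor75,GKV97}.
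\end{remark}

\subsection{Operations that Use the Identity Relation}

Let $\one'$ be the identity relation, viewed as an operation without arguments, and let
\[
\kappa(X)=\Big(\forall\big((X\to\one')\cap(\one'\to X)\big)\Big)\cmp\one.
\]
Thus $\kappa(X)$ is $U\times U$ if $X[b]=\{b\}$ for some $b$, and is empty otherwise. Both operations commute with bijections, but neither is invariant. Comparing $\emptyset$ with $\{(b,b)\}$ shows that $\kappa$ is not columnwise on any set with at least two elements.

\begin{theorem}\label{thm:id}
Both $\LL[\one']$ and $\LL[\kappa]$ are decidable and have the finite model property, whereas $\LL[\{\one',\kappa\}]$ is undecidable.
\end{theorem}
\begin{proof}
For $\LL[\one']$ we use the translation of Remark~\ref{rem:fo2}, in which $z\in\one'[c]$ becomes $z=c$. The last claim follows from Corollary~\ref{cor:ex}, because $\kappa(\one'\cap\exists X)=\one\cmp X\cmp\one$.

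Let $P\in\LL[\kappa]$ have the $\kappa$-subterms $\kappa(T_1),\dots,\kappa(T_n)$. For $I\subseteq\{1,\dots,n\}$ and a subterm $S$ of $P$, obtain $S^I\in\LL$ by replacing each outermost $\kappa(T_i)$ in $S$ with $\one$ if $i\in I$, and with $-\one$ otherwise. We claim that $P$ is satisfiable iff, for some $I$, there is a model with elements $b$ and $b_i$ $(i\in I)$ such that
\begin{equation}\label{eq:kappa}
P^I[b]\neq\emptyset,\qquad T_i^I[b_i]=\{b_i\},\qquad T_j^I[b_i]\neq\{b_i\}\qquad(i\in I,\ j\notin I).
\end{equation}
If $P$ is nonempty in a model, take $I=\{i:\kappa(T_i)\neq\emptyset\}$ and choose a witness $b_i$ for each $i\in I$.

Conversely, assume~(\ref{eq:kappa}) in a model on $V$. Take a surjection $\pi:U\to V$ whose fibres have one element over each $b_i$ and two elements elsewhere, and pull all variables back along $\pi$. A term $S\in\LL$ then has the column $\pi^{-1}(S[\pi(w)])$ at $w$. This column equals $\{w\}$ iff $\pi(w)$ is some $b_i$ and $S[b_i]=\{b_i\}$. So, in the new model, $\kappa(T_j^I)$ is nonempty iff $j\in I$. By induction on the subterms $S$ of $P$, the terms $S$ and $S^I$ have the same value there. In particular, $P$ is nonempty.

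For each $I$, condition~(\ref{eq:kappa}) is expressible in two-variable logic with equality, as in Remark~\ref{rem:fo2}. Also, $U$ is finite if $V$ is. This gives decidability and the finite model property.\qed
\end{proof}

Hence the dichotomy fails for operations that are merely invariant under isomorphisms, and among the extensions by such operations there is no greatest decidable one.

\section{Conclusions and Future Work}\label{sec:concl}

The Boolean operators and the map $S\mapsto\one\cmp S$ never change the right object variable of a formula. We have shown that this feature of the fragment $\frag$ is forced by decidability. An invariant connective can be added exactly when it acts on each column separately, and all such connectives are definable once the loop test is present. Any other invariant connective leads to undecidability and to non-valid formulae without finite countermodels, so no modification of the rules or of the blocking mechanism can turn a dual tableau for it into a decision procedure.

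We leave three questions open. The first is to classify the connectives definable with the identity relation, for which Theorem~\ref{thm:id} rules out an answer of the same shape. The second is to determine, for each invariant $f$, whether the terms with a single $f$-subterm are decidable; our reduction uses two. The third is to find a terminating dual tableau for $\LL[\delta]$, for which we have given only a type elimination procedure.

\end{document}
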